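# Joint Source-Channel Coding at the Threshold: An Exact Information-Spectrum Formula for Splitting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** The direct and converse lemmas of Han for joint source-channel coding differ by a slack in the decoding threshold. For memoryless channels, later refinements still leave a gap of order $n^{-1/2}$ in the error probability. We close this gap for a class of memoryless channels that we call *splitting*. Such a channel has a finite input alphabet and an arbitrary output alphabet, and three of its output symbols satisfy an algebraic condition which forces a zero transition probability. No symmetry is required. For every splitting channel and every source with a countable alphabet, the minimum error probability equals an explicit random-coding expression up to $o(n^{-1/2})$, uniformly in the source.

The class contains every binary-input discrete channel with a zero transition probability, apart from the noiseless channel and the Z-channel. Moreover, every memoryless channel with a finite input alphabet of at least two letters becomes splitting after an arbitrarily small perturbation that adds output symbols. Some hypothesis is necessary, since the formula fails for the $q$-ary erasure channel when $q\ge5$ is a prime power. The binary symmetric channel and the Z-channel are not settled here. As a complement, we find the exact worst-case loss of separate source and channel coding for general sources and channels.

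## 1 Introduction

Han [1] studied the transmission of a general source $\mathbf V=\{V^n\}$ over a general channel $\mathbf W=\{W^n\}$, continuing the work of Vembu, Verdú and Steinberg [2]. His two fundamental lemmas bound the error probability from above and from below by
$$
\Pr\left\{\frac1n\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}\le\frac1n\log\frac1{P_{V^n}(V^n)}\pm\gamma\right\}\pm e^{-n\gamma}.
$$
The bounds agree except when the information density of the channel and the self-information of the source are close. What the best code can do in that region is left open. Two extremes are conceivable. The decoding sets might fit together almost perfectly, as the converse allows, or they might have to overlap as much as those of a random code.

For memoryless channels the region typically has probability of order $n^{-1/2}$ per nat of width. Thus the question concerns the constant term in finite-blocklength expansions. The second-order term is known for channel coding [3] and for joint coding [4, 5]. For channel coding over regular discrete channels, Moulin [6] bounded the constant term within one nat in the weakly symmetric case, and typically within a few nats otherwise. For the Gaussian channel, Taricco [7] narrowed the gap to Euler's constant. These two converses rest on a binary hypothesis test, which does not see the overlaps between codewords. Optimal codes for the binary erasure channel are known when there are at most four messages [8]. A geometric counterpart of the question was treated by Hoehner and Kur [9], for antipodal spherical caps of subexponential number.

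We prove that on splitting channels the second extreme is the truth. For a channel input $X^n$, which may depend on $V^n$, put
$$
\Lambda(\mathbf y,u)=\sum_{\mathbf v}\Pr\bigl\{P_{V^n}(\mathbf v)W^n(\mathbf y|X^n)>u\ \big|\ V^n=\mathbf v\bigr\}. \tag{1.1}
$$
Theorem 4.2 states that the minimum error probability $\varepsilon_n^*$ satisfies
$$
1-\varepsilon_n^*=\sup_{X^n}\iint\bigl(1-e^{-\Lambda(\mathbf y,u)}\bigr)\,du\,d\mathbf y+o(n^{-1/2}),
$$
uniformly over all sources with a countable alphabet. The hypothesis-testing converse has $\min\{1,\Lambda\}$ in place of $1-e^{-\Lambda}$.

The converse proof modifies a bounded number of output symbols in two ways. The first modification shows, by counting, that codewords which are simultaneously plausible must have positively dependent letters, in the sense of Lemma 3.2. The second turns this dependence into a Poisson bound. The comparison step is a discrete analogue of Slepian's inequality [10], proved by Lindeberg's replacement method. The idea that invariance under a random evolution leads to Poisson statistics comes from the theory of particle systems [11, 12]. There the particles are assumed to move independently, whereas here the required dependence has to be derived for an arbitrary code.

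Section 2 fixes the notation. Section 3 contains the fundamental lemmas, and Section 4 the main theorems. Section 5 gives examples and a counterexample. Section 6 takes up Han's observation that separation fails when the error probability does not vanish, and determines by how much it can fail.

## 2 Basic Notation and Definitions

Logarithms are natural unless a base is shown.

### 2.1 General Sources

A general source is a sequence of random variables $V^n$ with countable alphabets. No relation between different $n$ is assumed. We write $P(\mathbf v)$ for $P_{V^n}(\mathbf v)$, and we discard values of probability zero.

### 2.2 Splitting Channels

Except in Section 6, the channel is stationary and memoryless, with a finite input alphabet $\mathcal X$ and an arbitrary output alphabet $\mathcal Y$. We write $W(y|x)$ for its density with respect to a $\sigma$-finite measure $dy$.

Let $C$ be the capacity, $P^*$ an optimal input distribution, and $Q^*=P^*W$. We use the standard fact [13] that $D(W(\cdot|x)\|Q^*)\le C$ for every $x$. It implies that every input distribution $p$ satisfies
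$$
I(p;W)+D(pW\|Q^*)\le C. \tag{2.1}
$$

**Definition 2.1.** The channel is *splitting* if there are a set $A\subset\mathcal X$, three output symbols $a,b,c$ (atoms of $dy$ of unit mass), and constants $\beta>0$ and $0\le\gamma_1<\gamma_0$ such that
$$
W(b|x)=\begin{cases}\beta W(a|x),&x\in A,\\0,&x\notin A,\end{cases}
\qquad
W(c|x)=\begin{cases}\gamma_1W(a|x),&x\in A,\\\gamma_0W(a|x),&x\notin A,\end{cases} \tag{2.2}
$$
and such that $0<Q^*(b)<\beta Q^*(a)$.

In words, $b$ carries the information of $a$ together with the certainty that the input is in $A$, while $c$ carries the information of $a$ together with some evidence against $A$. Put
$$
\pi=\frac{Q^*(b)}{\beta Q^*(a)},\qquad
\pi_c=\frac{\gamma_1Q^*(b)}{\beta Q^*(c)}=\frac{\gamma_1\pi}{\gamma_1\pi+\gamma_0(1-\pi)},\qquad
\theta=\frac12\min_{z\in\{a,b,c\}}Q^*(z).
$$
Under $P^*$, the numbers $\pi$ and $\pi_c$ are the posterior probabilities of $A$ given $a$ and given $c$. We have $0\le\pi_c<\pi<1$ and $\theta>0$.

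### 2.3 Joint Source-Channel Coding

A code consists of an encoder $\mathbf v\mapsto\mathbf x_{\mathbf v}\in\mathcal X^n$ and a decoder. Let $\varepsilon_n$ be its average error probability, and let $\varepsilon_n^*$ be the infimum of $\varepsilon_n$ over all codes. Put
$$
w_{\mathbf v}(\mathbf y)=P(\mathbf v)W^n(\mathbf y|\mathbf x_{\mathbf v}),
$$
and let $\mu$ be the measure $d\mathbf y\,du$ on $\mathcal Y^n\times(0,\infty)$. With the optimal decoder,
$$
1-\varepsilon_n=\int\max_{\mathbf v}w_{\mathbf v}(\mathbf y)\,d\mathbf y
=\int\mathbf 1\{w_{\mathbf v}(\mathbf y)>u\text{ for some }\mathbf v\}\,d\mu. \tag{2.3}
$$

For an input $X^n$, define $\Lambda$ by (1.1) and put
$$
F(X^n)=\int(1-e^{-\Lambda})\,d\mu,\qquad d\nu=\Lambda\,d\mu.
$$
Let $Y^n$ be the channel output, and let $U$ be uniform on $(0,1)$ and independent of everything else. By Fubini's theorem, $\nu$ is the distribution of $\bigl(Y^n,\,U P(V^n)W^n(Y^n|X^n)\bigr)$. Hence
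$$
F(X^n)=\mathrm E\left[\frac{1-e^{-\Xi}}{\Xi}\right],\qquad
\Xi=\Lambda\bigl(Y^n,\,U P(V^n)W^n(Y^n|X^n)\bigr). \tag{2.4}
$$
Thus $F$ is a functional of a spectrum, namely the distribution of $\Xi$.

Every encoder has a *permuted input* $\bar X^n$: given $V^n=\mathbf v$, it is a uniformly random rearrangement of $\mathbf x_{\mathbf v}$. Whenever an encoder has been fixed, $\Lambda$ and $\nu$ refer to this input. Let $\mathbf Y$ be a uniformly random rearrangement of $\mathbf y$. Then
$$
\Lambda(\mathbf y,u)=\mathrm E\,\#\{\mathbf v:w_{\mathbf v}(\mathbf Y)>u\}.
$$
We also put
$$
J(\mathbf y,u)=\Pr\{w_{\mathbf v}(\mathbf Y)>u\text{ for some }\mathbf v\}.
$$
Since $\mu$ is invariant under rearrangements, (2.3) gives
$$
1-\varepsilon_n=\int J\,d\mu,\qquad J\le\min\{1,\Lambda\}. \tag{2.5}
$$

**Remark 2.1.** For every $t>0$ we have $\int_0^\infty\min\{1,\Lambda\}\,du\le t+\int_t^\infty\Lambda\,du$. With $t=e^{-n\gamma}P_{Y^n}(\mathbf y)$, relation (2.5) therefore yields Han's converse bound for the input $\bar X^n$. Our task is to improve the inequality $J\le\min\{1,\Lambda\}$. □

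### 2.4 Regular Pairs and Balanced Encoders

For $z\in\{a,c\}$, let $f_z(\mathbf x,\mathbf y)$ be the fraction of the positions with $y_i=z$ at which $x_i\in A$. The pair $(\mathbf x,\mathbf y)$ is *$\eta$-regular* if each of $a,b,c$ occurs at least $\theta n$ times in $\mathbf y$, and
$$
|f_a(\mathbf x,\mathbf y)-\pi|\le\eta,\qquad |f_c(\mathbf x,\mathbf y)-\pi_c|\le\eta.
$$
The part of $\Lambda$ due to the remaining pairs is
$$
\Lambda_\eta(\mathbf y,u)=\mathrm E\,\#\{\mathbf v:w_{\mathbf v}(\mathbf Y)>u,\ (\mathbf x_{\mathbf v},\mathbf Y)\text{ is not }\eta\text{-regular}\}.
$$

A word of type $p$ is *$\zeta$-balanced* if $|pW(z)-Q^*(z)|\le\zeta$ for $z=a,b,c$. An encoder is $\zeta$-balanced if all its codewords are.

Suppose that a word of type $p$ is sent. By (2.2), the expected number of positions with $x_i\in A$ and output $a$ is $n\,pW(b)/\beta$. For output $c$ it is $n\gamma_1\,pW(b)/\beta$. Chebyshev's inequality now shows that for every $\eta>0$ there is $\zeta>0$ such that every $\zeta$-balanced encoder satisfies
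$$
\int\Lambda_\eta\,d\mu=\Pr\{(\mathbf x_{V^n},Y^n)\text{ is not }\eta\text{-regular}\}=O(1/n). \tag{2.6}
$$
Here and below, implied constants and thresholds for $n$ never depend on the source or on the code.

## 3 Fundamental Lemmas

The first lemma is the usual exact evaluation of random coding (cf. [3, 14]), written in the form we need. It does not use Definition 2.1.

**Lemma 3.1 (Random coding).** For every input $X^n$ there is a code with $1-\varepsilon_n\ge F(X^n)$.

*Proof:* Draw the codewords independently, $\mathbf x_{\mathbf v}$ according to $P_{X^n|V^n}(\cdot|\mathbf v)$. For fixed $(\mathbf y,u)$, the events $\{w_{\mathbf v}(\mathbf y)>u\}$ are independent, and their probabilities sum to $\Lambda(\mathbf y,u)$. Their union has probability at least $1-e^{-\Lambda(\mathbf y,u)}$. So the mean of (2.3) is at least $F(X^n)$. □

The converse starts from an elementary comparison.

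**Lemma 3.2 (Comparison with independent letters).** Let $Z=(Z_v)$ be a random $0$–$1$ vector indexed by a finite set. Suppose that every set $\mathcal K$ of indices satisfies
$$
\Pr\{Z_v=1\text{ for all }v\in\mathcal K\}\ge\pi^{|\mathcal K|}-\delta.
$$
Let $(S_v)$ be the sum of $T$ independent copies of $Z$. Then, for any integers $k_v$,
$$
\Pr\{S_v>k_v\text{ for all }v\}\ge\prod_v\Pr\{\mathrm{Bin}(T,\pi)>k_v\}-T\delta.
$$

*Proof:* Replace the copies one at a time by vectors with independent Bernoulli$(\pi)$ entries. Given the other $T-1$ vectors, the event in question is either impossible, or says that the remaining vector equals $1$ on a certain set $\mathcal K$. Each replacement therefore raises its probability by at most $\delta$. □

The next lemma is the main step.

**Lemma 3.3 (Poisson converse).** Let the channel be splitting, and let $L,G\ge1$ and $0<\delta\le1/2$. There are $\eta>0$ and $n_0$ with the following property. For $n\ge n_0$, for every source and encoder, and for every $(\mathbf y,u)$ with $\Lambda(\mathbf y,u)\le L$,
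$$
J(\mathbf y,u)\le1-e^{-\Lambda(\mathbf y,u)}+10\delta+\Lambda_\eta(\mathbf y,u)+\Lambda(\mathbf y,Gu). \tag{3.1}
$$

**Remark 3.1.** The last two terms of (3.1) will be negligible after integration. Nothing is assumed about the distances between codewords, or about the number of codewords that may be plausible at once. □

*Proof of Lemma 3.3:* If one of $a,b,c$ occurs fewer than $\theta n$ times in $\mathbf y$, then $J\le\Lambda=\Lambda_\eta$ and we are done. Assume otherwise, and write $\Lambda$ for $\Lambda(\mathbf y,u)$.

*Step 1: the constants.* Fix $\pi_1,\pi_2$ with $\pi_c<\pi_1<\pi_2<\pi$. Choose $T$ so large that
$$
\Pr\{\mathrm{Bin}(T,\pi)\le\pi_2T\}\le\delta,\qquad \frac{L}{T(\pi_1-\pi_c)^2}\le\delta, \tag{3.2}
$$
and, in case $\gamma_1>0$, also $(\gamma_0/\gamma_1)^{(\pi_2-\pi_1)T}\ge G$. Put
$$
L_T=L\left(\frac2{1-\pi}\right)^T,\qquad m=\lceil L_T/\delta\rceil.
$$
Next choose $0<\eta<\min\{\pi/4,\ (1-\pi)/10,\ (\pi_1-\pi_c)/2\}$ so small that
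$$
\left(1-\frac{3\eta}{\min\{\pi,1-\pi\}}\right)^T\ge\frac1{1+\delta}, \tag{3.3}
$$
and that $(\pi-4\eta)^k>\pi^k-\delta/(2T)$ for $1\le k\le m$. Then choose $R$ so large that
$$
\sum_{k=1}^m m^k\left(\frac{(\pi^k-\delta/(2T))_+}{(\pi-4\eta)^k}\right)^R\le\delta. \tag{3.4}
$$
From now on, $n$ is large in terms of all these constants.

*Step 2: two modifications of the output.* Let $\mathbf Y$ be a uniformly random rearrangement of $\mathbf y$. Obtain $\mathbf Y'$ from $\mathbf Y$ by changing $T$ uniformly chosen symbols $c$ into $a$. Obtain $\mathbf Y''$ from $\mathbf Y'$ by changing $R$ uniformly chosen symbols $b$ into $a$.

Each of the three words is uniform on its set of rearrangements, so the construction can also be run backwards. Given $\mathbf Y''$, the word $\mathbf Y'$ arises by changing $R$ uniformly chosen symbols $a$ into $b$. Given $(\mathbf Y'',\mathbf Y')$, the word $\mathbf Y$ arises by changing $T$ uniformly chosen symbols $a$ into $c$.

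Let $S_{\mathbf v}$ be the number of the $T$ changed positions at which $\mathbf x_{\mathbf v}$ has a letter in $A$. By (2.2), with $0^0=1$,
$$
w_{\mathbf v}(\mathbf Y)=\gamma_1^{S_{\mathbf v}}\gamma_0^{T-S_{\mathbf v}}\,w_{\mathbf v}(\mathbf Y'). \tag{3.5}
$$
Likewise, $w_{\mathbf v}(\mathbf Y')=\beta^Rw_{\mathbf v}(\mathbf Y'')$ if $\mathbf x_{\mathbf v}$ has letters in $A$ at all $R$ changed positions, and $w_{\mathbf v}(\mathbf Y')=0$ otherwise.

Define the finite sets
$$
\begin{aligned}
\mathcal P'&=\{\mathbf v:\ \gamma_0^Tw_{\mathbf v}(\mathbf Y')>u,\ |f_a(\mathbf x_{\mathbf v},\mathbf Y')-\pi|\le2\eta\},\\
\mathcal P''&=\{\mathbf v:\ \beta^R\gamma_0^Tw_{\mathbf v}(\mathbf Y'')>u,\ |f_a(\mathbf x_{\mathbf v},\mathbf Y'')-\pi|\le3\eta\}.
\end{aligned}
$$
The modifications change $f_a$ by $O(1/n)$. Hence $\mathcal P'\subset\mathcal P''$. Also, $\mathcal P'$ contains every $\mathbf v$ for which $w_{\mathbf v}(\mathbf Y)>u$ and $(\mathbf x_{\mathbf v},\mathbf Y)$ is $\eta$-regular.

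Given $\mathbf Y'$, a member of $\mathcal P'$ has $S_{\mathbf v}=0$ with probability at least $((1-\pi)/2)^T$. Given $\mathbf Y''$, a member of $\mathcal P''$ has letters in $A$ at all $R$ changed positions, and has $S_{\mathbf v}=0$, with probability at least $(\pi-4\eta)^R((1-\pi)/2)^T$. Either event implies $w_{\mathbf v}(\mathbf Y)>u$. Since $\Lambda\le L$, we conclude that
$$
\mathrm E|\mathcal P'|\le L_T,\qquad \mathrm E|\mathcal P''|\le L_T(\pi-4\eta)^{-R}. \tag{3.6}
$$

*Step 3: positive dependence.* For a set $\mathcal K$ of source outputs, let $g_{\mathcal K}(\mathbf Y')$ be the fraction of the $a$-positions of $\mathbf Y'$ at which all the codewords $\mathbf x_{\mathbf v}$, $\mathbf v\in\mathcal K$, have letters in $A$. Define $g_{\mathcal K}(\mathbf Y'')$ in the same way. Call $\mathbf Y'$ *good* if
$$
g_{\mathcal K}(\mathbf Y')\ge\pi^{|\mathcal K|}-\delta/T\qquad\text{for all }\mathcal K\subset\mathcal P'. \tag{3.7}
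$$
We claim that $\mathbf Y'$ is good with probability at least $1-3\delta$.

By (3.6) and Markov's inequality, outside an event of probability $2\delta$ we have both $|\mathcal P'|\le m$ and $|\mathcal P''|\le m(\pi-4\eta)^{-R}$. Suppose that these bounds hold and that a set $\mathcal K\subset\mathcal P'$ of size $k$ violates (3.7). Then
$$
1\le k\le m,\qquad \mathcal K\subset\mathcal P'',\qquad g_{\mathcal K}(\mathbf Y'')\le\pi^k-\delta/(2T).
$$
Moreover, every member of $\mathcal K$ has $w_{\mathbf v}(\mathbf Y')>0$. So all $R$ changed positions lie among those counted by $g_{\mathcal K}(\mathbf Y'')$. For a fixed $\mathcal K$ and given $\mathbf Y''$, this has probability at most $g_{\mathcal K}(\mathbf Y'')^R$.

There are at most $m^k(\pi-4\eta)^{-kR}$ subsets of $\mathcal P''$ of size $k$. The union bound and (3.4) therefore give probability at most $\delta$, which proves the claim.

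*Step 4: the Poisson bound.* For $\mathbf v\in\mathcal P'$, let $k_{\mathbf v}$ be the largest $k\in\{0,\dots,T\}$ with $\gamma_1^k\gamma_0^{T-k}w_{\mathbf v}(\mathbf Y')>u$. By (3.5), we have $w_{\mathbf v}(\mathbf Y)>u$ exactly when $S_{\mathbf v}\le k_{\mathbf v}$. Put
$$
p_{\mathbf v}=\Pr\{\mathrm{Bin}(T,\pi)\le k_{\mathbf v}\}.
$$
Given $\mathbf Y'$, draw the $T$ positions in succession. At each draw, the conditional probability that $\mathbf x_{\mathbf v}$ has a letter in $A$ is within $3\eta$ of $\pi$. So (3.3) gives $p_{\mathbf v}\le(1+\delta)\Pr\{S_{\mathbf v}\le k_{\mathbf v}\mid\mathbf Y'\}$, and hence
$$
\mathrm E\sum_{\mathbf v\in\mathcal P'}p_{\mathbf v}\le(1+\delta)\Lambda. \tag{3.8}
$$

Call $\mathbf v\in\mathcal P'$ *light* if $k_{\mathbf v}\le\pi_2T$, and *heavy* otherwise. By (3.2), a light $\mathbf v$ has $p_{\mathbf v}\le\delta$.

Suppose that $\mathbf Y'$ is good. Drawing the $T$ positions with replacement instead changes any probability by at most $T^2/(\theta n)\le\delta$. Apply Lemma 3.2, with $\delta/T$ in place of $\delta$, to the light members. The conditional probability that no light $\mathbf v$ has $w_{\mathbf v}(\mathbf Y)>u$ is then at least
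$$
\prod_{\mathbf v\text{ light}}(1-p_{\mathbf v})-2\delta\ \ge\ \exp\Bigl(-\frac1{1-\delta}\sum_{\mathbf v\in\mathcal P'}p_{\mathbf v}\Bigr)-2\delta.
$$
Now average over $\mathbf Y'$, using Step 3, Jensen's inequality and (3.8). This gives
$$
\Pr\{w_{\mathbf v}(\mathbf Y)>u\text{ for some light }\mathbf v\}
\le1-e^{-(1+4\delta)\Lambda}+5\delta
\le1-e^{-\Lambda}+9\delta. \tag{3.9}
$$

*Step 5: the remaining source outputs.* Any other $\mathbf v$ with $w_{\mathbf v}(\mathbf Y)>u$ either forms an irregular pair with $\mathbf Y$, or forms a regular pair and is heavy. The expected number of the first kind is $\Lambda_\eta(\mathbf y,u)$.

If $\gamma_1=0$, then every $k_{\mathbf v}$ is zero and nothing is heavy. If $\gamma_1>0$, a heavy $\mathbf v$ satisfies
$$
k_{\mathbf v}-S_{\mathbf v}>(\pi_2-\pi_1)T\qquad\text{or}\qquad S_{\mathbf v}>\pi_1T.
$$
In the first case, (3.5) gives $w_{\mathbf v}(\mathbf Y)>u(\gamma_0/\gamma_1)^{k_{\mathbf v}-S_{\mathbf v}}\ge Gu$. The expected number of such $\mathbf v$ is at most $\Lambda(\mathbf y,Gu)$.

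For the second case, condition on $\mathbf Y$. If $(\mathbf x_{\mathbf v},\mathbf Y)$ is $\eta$-regular, then $S_{\mathbf v}$ is hypergeometric, with mean at most $(\pi_c+\eta)T$ and variance at most $T/4$. By Chebyshev's inequality and (3.2), it exceeds $\pi_1T$ with probability at most $\delta/L$. So the expected number of such $\mathbf v$ with $w_{\mathbf v}(\mathbf Y)>u$ is at most $\delta$.

Adding these three contributions to (3.9) proves (3.1). □

To integrate (3.1), we need to know that the spectrum of $\log\Xi$ is spread out, whatever the source may be.

**Lemma 3.4 (Spread of the spectrum).** For a splitting channel there are $\zeta_0>0$ and $B<\infty$, depending only on the channel, with the following property. For all large $n$, every source, every $\zeta_0$-balanced encoder and every $s>0$,
$$
\nu\{s\le\Lambda<2s\}\le B/\sqrt n.
$$

*Proof:* Put $\eta_0=(1-\pi)/4$ and $\kappa=(1+\pi)/2$, and take $\zeta_0$ from (2.6) with $\eta=\eta_0$. Let $\mathbf y^+$ be obtained from $\mathbf y$ by changing one symbol $a$ into $b$. By (2.2),
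$$
\Lambda(\mathbf y^+,\beta u)=\mathrm E\sum_{\mathbf v}\mathbf 1\{w_{\mathbf v}(\mathbf Y)>u\}\,f_a(\mathbf x_{\mathbf v},\mathbf Y).
$$
The right side is at most $\Lambda(\mathbf y,u)$. It is also at most $(\pi+\eta_0)\Lambda(\mathbf y,u)+\Lambda_{\eta_0}(\mathbf y,u)$.

Call $(\mathbf y,u)$ *exceptional* if $\Lambda_{\eta_0}(\mathbf y,u)>\eta_0\Lambda(\mathbf y,u)$. By (2.6), the exceptional set has $\nu$-measure $O(1/n)$. Outside this set, $\Lambda(\mathbf y^+,\beta u)\le\kappa\Lambda(\mathbf y,u)$.

Both $\Lambda$ and $\Lambda_{\eta_0}$ are invariant under rearrangements. We may therefore compute their distribution under $\nu$ by sending $\mathbf x_{V^n}$ itself and evaluating them at $(Y^n,Uw_{V^n}(Y^n))$.

Let $I$ be the set of positions at which the input is in $A$ and the output is $a$ or $b$. It contains all the $b$-positions, so $|I|\ge\theta n$ except with probability $O(1/n)$. Condition on $V^n$, $U$, $I$ and the outputs outside $I$. The number $j$ of symbols $b$ in $I$ then has the distribution $\mathrm{Bin}(|I|,\beta/(1+\beta))$. When $|I|\ge\theta n$, each of its values has probability $O(n^{-1/2})$.

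Increasing $j$ by one changes an $a$ into $b$ and multiplies $w_{V^n}$ by $\beta$. Hence the value of $\Lambda$ is a nonincreasing function of $j$, and it is multiplied by at most $\kappa$ after each non-exceptional $j$. At most $1+1/\log_2(1/\kappa)$ non-exceptional values of $j$ can thus have $\Lambda\in[s,2s)$. The lemma follows. □

Finally, we show that only balanced encoders need to be considered.

**Lemma 3.5 (Balancing).** Fix a splitting channel and $\zeta>0$. For large $n$, every code can be replaced by a code with a $\zeta$-balanced encoder, at the cost of increasing the error probability by $O(1/n)$.

*Proof:* Put $d=\zeta^2/2$. By (2.1) and Pinsker's inequality, an unbalanced word has a type $p$ with $I(p;W)\le C-4d$. Divide the source outputs with unbalanced codewords into two sets. Let $\mathcal B_1$ contain those with $P(\mathbf v)\ge e^{-n(C-d)}$, and let $\mathcal B_2$ contain the rest.

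We first show that $\mathcal B_2$ contributes only $O(1/n)$ to the probability of correct decoding. For a type $p$, put
$$
Q_p=e^{-d}\,pW+\frac{1-e^{-d}}{|\mathcal X|}\sum_xW(\cdot|x).
$$
Suppose that an unbalanced word $\mathbf x$ of type $p$ is sent. The variables $\log\bigl(W(Y_i|x_i)/Q_p(Y_i)\bigr)$ are independent and bounded above by a constant. Each falls below $-t$ with probability at most $e^{-t}$, so their variances are bounded. Their sum has mean at most $n(C-3d)$, and it therefore exceeds $n(C-2d)$ with probability $O(1/n)$.

Let $\mathcal D(\mathbf v)$ be the decoding set of $\mathbf v\in\mathcal B_2$, and let $p$ be the type of its codeword. Then
$$
P(\mathbf v)W^n(\mathcal D(\mathbf v)|\mathbf x_{\mathbf v})\le P(\mathbf v)\,O(1/n)+e^{-nd}Q_p^n(\mathcal D(\mathbf v)).
$$
The decoding sets are disjoint and there are at most $(n+1)^{|\mathcal X|}$ types. So the sum over $\mathcal B_2$ is $O(1/n)$. We give the members of $\mathcal B_2$ arbitrary balanced codewords.

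The set $\mathcal B_1$ has at most $e^{n(C-d)}$ members. Draw new codewords $\mathbf x'_{\mathbf v}$ for them independently from $(P^*)^n$. Say that $\mathbf v\in\mathcal B_1$ is *accepted* at $\mathbf y$ if
$$
W^n(\mathbf y|\mathbf x'_{\mathbf v})>e^{n(C-d/2)}(Q^*)^n(\mathbf y).
$$
The new decoder outputs an accepted member if there is one, and otherwise follows the old decoder.

By Markov's inequality, a member other than the one sent is accepted with total probability at most $e^{-nd/2}$. By Chebyshev's inequality, a transmitted member of $\mathcal B_1$ is accepted and has a balanced new codeword, except with probability $O(1/n)$. If its new codeword is unbalanced, we send an arbitrary balanced word instead and count an error. Some realization of the new codewords satisfies the claim. □

## 4 Theorems on the Minimum Error Probability

**Theorem 4.1 (Converse theorem).** For every splitting channel there is a sequence $r_n\to0$ with the following property. For every source with a countable alphabet and every code of length $n$, there is an input $X^n$ such that
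$$
1-\varepsilon_n\le F(X^n)+\frac{r_n}{\sqrt n}.
$$

*Proof:* Fix $0<s\le1/2$. Apply Lemma 3.3 with
$$
L=1/s,\qquad \delta=s^2/10,\qquad G=\frac{3\log_2(1/s)+1}{s},
$$
and let $\eta$ be the resulting constant. Choose $\zeta\le\zeta_0$ so that (2.6) holds for this $\eta$. By Lemma 3.5 we may assume, at a cost of $O(1/n)$, that the encoder is $\zeta$-balanced and that the decoder is optimal. By (2.5),
$$
1-\varepsilon_n-F(\bar X^n)=\int\bigl(J-1+e^{-\Lambda}\bigr)\,d\mu. \tag{4.1}
$$
We divide the integral into three regions and apply Lemma 3.4 on dyadic intervals.

On $\{\Lambda<s\}$, the bound $J\le\Lambda$ shows that the integrand is at most $\Lambda^2/2$. This region contributes at most
$$
\frac12\int_{\Lambda<s}\Lambda\,d\nu\le\frac{Bs}{\sqrt n}.
$$

Lemma 3.4 also gives, for every $t>0$,
$$
\mu\{\Lambda\ge t\}=\int_{\Lambda\ge t}\frac{d\nu}{\Lambda}\le\frac{2B}{t\sqrt n}. \tag{4.2}
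$$
On $\{\Lambda>1/s\}$ the integrand is at most $1$. So this region contributes at most $2Bs/\sqrt n$.

On the remaining region $\mathcal M=\{s\le\Lambda\le1/s\}$, Lemma 3.3 bounds the integrand by
$$
s^2+\Lambda_\eta(\mathbf y,u)+\Lambda(\mathbf y,Gu).
$$
By (4.2), the first term contributes at most $2Bs/\sqrt n$. By (2.6), the second contributes $O(1/n)$.

The part of $\mathcal M$ on which the third term is at most $s^2$ contributes at most another $2Bs/\sqrt n$. On the rest of $\mathcal M$ we have $s^2<\Lambda(\mathbf y,Gu)\le1/s$, because $\Lambda$ is nonincreasing in $u$. Substituting $u'=Gu$, we see that the third term contributes there at most
$$
\frac1G\,\nu\{s^2<\Lambda\le1/s\}\le\frac{B\,(3\log_2(1/s)+1)}{G\sqrt n}=\frac{Bs}{\sqrt n}.
$$

Altogether, (4.1) is at most $8Bs/\sqrt n+O(1/n)$. The implied constant depends only on $s$ and the channel, and $B$ does not depend on $s$. Since $s$ is arbitrary, the theorem follows. □

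Lemma 3.1 and Theorem 4.1 together give the main result.

**Theorem 4.2 (Exact formula).** For every splitting channel, uniformly over all sources with a countable alphabet,
$$
\varepsilon_n^*=1-\sup_{X^n}\mathrm E\left[\frac{1-e^{-\Xi}}{\Xi}\right]+o(n^{-1/2}),
$$
where $\Xi$ is defined by (2.4). The right side without its error term is an upper bound on $\varepsilon_n^*$ for every $n$. □

**Remark 4.1.** The function $\Lambda$ is linear in $P_{X^n|V^n}$, so $F$ is concave. Averaging over rearrangements therefore cannot decrease $F$. Thus the supremum is a concave maximization over the conditional distribution of the *type* of $X^n$ given $V^n$. Up to $o(n^{-1/2})$, the best joint code is obtained by choosing these distributions and then drawing the codewords independently. □

## 5 Examples

**Example 5.1 (Binary inputs).** Let $\mathcal X=\{0,1\}$, let $\mathcal Y$ be finite, and suppose that $W(b|0)=0<W(b|1)$ for some output $b$. Consider the ratios $W(y|1)/W(y|0)$ over the outputs with $W(y|0)>0$.

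If these ratios are all equal, then after merging equivalent outputs the channel is either noiseless or a Z-channel. Otherwise, choose $a$ and $c$ among these outputs so that $a$ has a larger ratio than $c$. Then (2.2) holds with
$$
A=\{1\},\qquad \beta=\frac{W(b|1)}{W(a|1)},\qquad \gamma_1=\frac{W(c|1)}{W(a|1)},\qquad \gamma_0=\frac{W(c|0)}{W(a|0)}.
$$
Both inputs have positive probability under $P^*$, so $0<\pi<1$. Hence Theorem 4.2 applies to every binary-input discrete channel with such a zero, apart from these two exceptions. □

**Example 5.2 (Splitting channels are dense).** Let $W$ be any channel with $2\le|\mathcal X|<\infty$, and let $0<\delta<1$. Define $W_\delta$ as follows. With probability $1-\delta$, it outputs the output of $W$. Otherwise it draws $x_0$ uniformly from $\mathcal X$ and outputs a new symbol, which is $(x_0,?)$ or $(x_0,\mathbf 1\{x=x_0\})$ with equal probability.

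Each row of $W_\delta$ is within total variation distance $\delta$ of the corresponding row of $W$. The capacity of $W_\delta$ is positive, so its optimal input has $0<P^*(x_0)<1$ for some $x_0$. Definition 2.1 then holds with
$$
A=\{x_0\},\quad a=(x_0,?),\quad b=(x_0,1),\quad c=(x_0,0),\quad \beta=\gamma_0=1,\quad \gamma_1=0.
$$
So Theorem 4.2 applies to $W_\delta$ for every $\delta\in(0,1)$. □

**Example 5.3 (Erasure channels).** Consider the $q$-ary erasure channel with erasure probability $t\in(0,1)$, and let $K\sim\mathrm{Bin}(n,1-t)$. The functional $F$ is concave and invariant under translations of the input. It is therefore maximized by the uniform input, independent of the source.

Let $\mathrm{rk}(\mathbf v)$ be the position of $\mathbf v$ when the source outputs are listed by decreasing probability. For the uniform input, each source output is compatible with $\mathbf y$ with probability $q^{-K}$. Hence
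$$
\begin{aligned}
\sup_{X^n}F(X^n)
&=\mathrm E\left[q^K\int_0^\infty\Bigl(1-\exp\bigl(-q^{-K}\#\{\mathbf v:P(\mathbf v)>u\}\bigr)\Bigr)du\right]\\
&=\mathrm E\exp\bigl(-q^{-K}(\mathrm{rk}(V^n)-U)\bigr),
\end{aligned} \tag{5.1}
$$
where $V^n$, $K$ and $U$ are independent.

For $q=2$ the channel is splitting. So (5.1) equals $1-\varepsilon_n^*+o(n^{-1/2})$ for every source.

Now let the source be uniform on $q^k$ values, with $k=\lfloor n(1-t)\rfloor$, and put $j=K-k$. Then (5.1) becomes $\mathrm E\bigl[q^j(1-e^{-q^{-j}})\bigr]$. The quantity in brackets is at most $\min\{1,q^j\}$, and at $j=0$ it is smaller by $e^{-1}$. The hypothesis-testing bound $\int\min\{1,\Lambda\}\,d\mu=\mathrm E\min\{1,q^j\}$ thus exceeds (5.1) by at least $e^{-1}\Pr\{j=0\}$, which is of order $n^{-1/2}$. For $q=2$, Theorem 4.2 shows that this excess cannot be attained.

For larger alphabets the situation changes. Let $q\ge5$ be a prime power, and use a linear code with a uniformly random generator matrix. The $k\times K$ submatrix of unerased columns fails to have full rank with probability at most $q^{-|j|}/(q-1)$. When it has full rank, decoding succeeds with probability $\min\{1,q^j\}$. Since $\Pr\{j=0\}$ is asymptotic to the largest probability of a value of $j$, we obtain
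$$
1-\varepsilon_n^*-\sup_{X^n}F(X^n)\ge\Pr\{j=0\}\left(e^{-1}-\frac q{(q-1)^2}-\frac1{(q-1)(q^2-1)}-o(1)\right).
$$
For $q\ge5$, the limit of the expression in parentheses exceeds $0.04$. So the formula of Theorem 4.2 fails for this channel. By Example 5.2, an arbitrarily small perturbation of the channel restores it. □

**Remark 5.1.** Step 3 of Lemma 3.3 needs an output that rules out some inputs, and Step 4 needs two further outputs. The argument therefore does not cover channels whose transition probabilities are all positive, such as the binary symmetric channel, and it does not cover the Z-channel. We have not been able to decide whether the formula holds for these two channels. □

## 6 The Worst-Case Loss of Separation

In this section the channel is a general one, as in [1], with arbitrary alphabets and memory.

A *separate scheme* selects a set $\mathcal S$ of $M$ source outputs and uses an $M$-message channel code with maximum error probability $t$. It guarantees correct decoding with probability $P(\mathcal S)(1-t)$. Let $\rho_n$ be the supremum of this quantity over all separate schemes.

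For memoryless systems, the loss due to separation has been studied in terms of exponents [15] and dispersions [4, 5]. In full generality it is described by a single curve.

**Theorem 6.1 (Price of separation).** For every source with a countable alphabet, every channel and every $n$,
$$
1-\varepsilon_n^*\le\rho_n\left(1+\log\frac1{\rho_n}\right). \tag{6.1}
$$
For every $\rho\in(0,1)$ there are a general source and a general channel for which $\rho_n\to\rho$ and $1-\varepsilon_n^*\to\rho(1+\log(1/\rho))$.

**Remark 6.1.** The extremal distribution behind (6.1) is the equal-revenue distribution of auction theory. For small error probabilities, the theorem says that separation can raise the error from $\varepsilon$ to about $\sqrt{2\varepsilon}$, and no further. □

*Proof of Theorem 6.1:* Fix a joint code, and let $\sigma(\mathbf v)$ be its probability of correct decoding given $V^n=\mathbf v$. Any finite subset of $\{\mathbf v:\sigma(\mathbf v)>x\}$ defines a channel code with maximum error probability at most $1-x$. Hence $x\Pr\{\sigma(V^n)>x\}\le\rho_n$, and
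$$
1-\varepsilon_n=\int_0^1\Pr\{\sigma(V^n)>x\}\,dx\le\int_0^1\min\{1,\rho_n/x\}\,dx=\rho_n\left(1+\log\frac1{\rho_n}\right).
$$

For the second claim, let $N$ and $\Theta$ be independent, with values in $\{0,\dots,n\}$ and with
$$
\Pr\{N\le l\}=\rho^{1-l/n},\qquad \Pr\{\Theta\ge l\}=\rho^{l/n}\qquad(0\le l\le n).
$$
The source emits a uniformly random binary string of length $N$. The channel takes $n$ bits and outputs the first $\Theta$ of them. Put $h=\lceil\log_2(n+1)\rceil$.

A joint code can send $N$ in $h$ bits, followed by as much of the string as fits. It succeeds with probability at least
$$
\Pr\{N+h\le\Theta\}\ \longrightarrow\ \rho+\int_0^1\rho^x\,\rho^{1-x}\log\frac1\rho\,dx=\rho\left(1+\log\frac1\rho\right).
$$

On the other hand, a separate scheme with $2^l\le M<2^{l+1}$ satisfies
$$
P(\mathcal S)\le\Pr\{N\le l+h\}+2^{-h},\qquad 1-t\le\Pr\{\Theta>l-h\}+2^{-h}.
$$
The product of the two probabilities on the right is at most $\rho^{1-2h/n}$. So $\limsup\rho_n\le\rho$. The function $x(1+\log(1/x))$ is continuous and strictly increasing on $(0,1]$, so both limits now follow from (6.1). □
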